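# The seven-point algorithm converges superlinearly, with infinitely many different orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The static underestimating polynomial method of Grant-Peters and Hauser locates a kink minimiser from function values by intersecting two quadratics, each lowered by an adjustment term. No rate of convergence has been known for it, and one end of its bracket was thought liable to stall. We prove that a sufficiently large adjustment rules out stalling and forces an R-order of at least $34^{1/22}$, from every starting bracket. This constant is sharp. We also show that the method has no single order. With a logarithmically scaled adjustment, each of the numbers $F_{2j+3}^{1/(6j+4)}$, $j\ge0$, where $F_n$ are the Fibonacci numbers, is the exact order on an open set of starting brackets. With the original scaling, at least two orders occur on open sets.

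## 1 Introduction

An exact line search on a non-smooth function often has to find a point where two smooth pieces cross. A single interpolating polynomial is a poor model there. The Static Underestimating Polynomial Method (SUPM) of Grant-Peters and Hauser [5] therefore stores seven points: the best point so far and three on each side of it. It fits a quadratic to each triple, lowers both by an adjustment term, and evaluates the objective where the larger of the two is least.

No rate of convergence for the SUPM is proved in [5]. The obstacle identified there is that one end of the bracket might be updated rarely or never, and two safeguarded variants are introduced for this reason. We ask what the method does when it is left alone.

**Problem 1.1.** In what pattern does the SUPM update the two ends of its bracket near a kink? Is its order of convergence determined by the objective function and the parameters?

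One class of fast methods for kinks needs more than function values. Lemaréchal and Mifflin [7] use derivatives, Murray and Overton [9] use the individual pieces, and Gebken and Ulbrich [4] use higher derivatives.

A second class uses values only. The five-point method of Mifflin and Strodiot [8] has a type of better than linear convergence, in which the new error is small compared with the errors of the bracket ends. As explained in [5], this gives no rate if an end stalls. Orseau and Hutter [10] use secant lines as underestimators of a convex function and prove a linear rate. The one variant in [5] with a proved rate is also linear.

The closest precedents for our analysis are in root finding. The Illinois method [3] settles into a periodic pattern of updates, from which its order follows. In the Anderson–Björck method [1] there are two patterns, and the function decides which occurs. Line searches are studied as dynamical systems in [11]. We know of no earlier bracketing method with infinitely many orders, each stable under perturbation, at one solution of one problem.

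Our answer to Problem 1.1 rests on two effects. First, the poorer model is lowered more, which pushes the next point to its side. This prevents stalling. Second, the best point is used by neither model, so new information usually arrives one step late. The method therefore visits each side two or three times in a row. The starting bracket determines the mixture of twos and threes, and the mixture determines the order.

Section 2 fixes the setting, and Section 3 shows that both ends converge. Section 4 proves the lower bound $34^{1/22}$ on the order. Section 5 determines the orders that occur and shows that the bound is attained. Two calculations are left to the appendices.

## 2 Bracketing Methods

We work throughout with the case on which [5] concentrates, a kink with non-zero slopes.

**Assumption 2.1.** On a compact interval $I$ we have $f=\max(f_L,f_R)$, where $f_L''$ and $f_R''$ are Lipschitz with constant $M$. The functions $-f_L'$ and $f_R'$ take values in $[g,G]$, with $g>0$. The pieces cross at an interior point $x^*$.

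We translate so that $x^*=0$ and $f(0)=0$. Then $g|x|\le f(x)\le G|x|$.

**Definition 2.2 ([5]).** An *extended bracket* $\mathcal X$ consists of points
$$x^L_3<x^L_2<x^L_1<x^M<x^R_1<x^R_2<x^R_3$$
of $I$ with $f(x^L_1)\ge f(x^M)\le f(x^R_1)$. We write $b(\mathcal X)=x^R_1-x^L_1$ and $\operatorname{diam}\mathcal X=x^R_3-x^L_3$.

Since $f$ is strictly monotone on each side of $0$, every extended bracket has $x^L_1<0<x^R_1$.

A test point $\tilde x\in(x^L_1,x^R_1)\setminus\{x^M\}$ updates the bracket as follows. Of $\tilde x$ and $x^M$, the one with the smaller value of $f$ is the new middle point, with ties broken arbitrarily. The other is *released*: it becomes the new $x^L_1$ or $x^R_1$, and the outermost point on that side is dropped. The result is an extended bracket, so a released point joins the left triple exactly when it is negative.

**Definition 2.3.** A run $(\mathcal X_n)$ has *R-order at least* $\rho>1$ if $\log(1/b(\mathcal X_n))\ge c\rho^n$ for some $c>0$ and all large $n$. It has *exact order* $\rho$ if also $\log(1/b(\mathcal X_n))=O(\rho^n)$.

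## 3 Static Underestimating Polynomial Method

For $k\in\{L,R\}$ put $N^k(x)=(x-x^k_1)(x-x^k_2)$. In the divided difference notation of [2], the models of [5] are
$$q^k(x)=f(x^k_1)+f[x^k_1,x^k_2](x-x^k_1)+\big(f[x^k_1,x^k_2,x^k_3]-\omega\big)N^k(x).$$
The adjustment is $\omega=\alpha h(\mathcal X)$. Here $\alpha>0$, and the scaling function $h$ tends to $0$ with $\operatorname{diam}\mathcal X$. The step $\sigma$ is a minimiser of $\max(q^L,q^R)$ on $[x^L_1,x^R_1]$.

We study infinite runs in exact arithmetic, so we impose no fixed minimum distance between points. We take $\tilde x=\sigma$ unless $\sigma=x^M$. In that case $\tilde x$ may be any other point with
$$|\tilde x-\sigma|\le\min(d/2,\ \omega d^3),\qquad d=\min(\sigma-x^L_1,\ x^R_1-\sigma).\tag{3.1}$$

Two scaling functions will be of particular interest:
$$h_1(\mathcal X)=\max(x^R_3-x^L_1,\ x^R_1-x^L_3),\qquad h_0(\mathcal X)=\frac1{\log(e+1/\operatorname{diam}\mathcal X)}.$$
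The first is the choice made in [5].

**Definition 3.1.** A run is *admissible* if there are constants $\mu>M/6$ and $\bar\omega$ such that $\mu h_1(\mathcal X)\le\omega\le\bar\omega$ at every step.

With $h=h_1$ and $\alpha>M/6$, every run is admissible. With $h=h_0$ and any $\alpha>0$, every run from a bracket of small enough diameter is admissible. Thus $h_0$ removes, locally, the need to know $M$.

**Lemma 3.2.** *In an admissible run, for $x\in[x^L_1,x^R_1]$,*
$$f_k(x)-q^k(x)=\beta_k(x)\,\omega\,N^k(x),\qquad \beta\le\beta_k(x)\le2,\tag{3.2}$$
*where $\beta=1-M/(6\mu)>0$. Moreover $q^L(\sigma)<0$, $q^R(\sigma)<0$ and $\sigma\in(x^L_1,x^R_1)$.*

*Proof.* Newton's interpolation formula gives
$$f_k(x)-q^k(x)=\big(\omega+f_k[x^k_1,x^k_2,x^k_3,x](x-x^k_3)\big)N^k(x).$$
The divided difference has modulus at most $M/6$, and $|x-x^k_3|\le h_1\le\omega/\mu$. This proves (3.2). Hence $\max(q^L,q^R)$ is negative at $0$. It is positive at both ends, because $q^k(x^k_1)=f(x^k_1)$. ∎

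**Theorem 3.3.** *In an admissible run both sides are updated infinitely often, and $\operatorname{diam}\mathcal X_n\to0$.*

*Proof.* Some side, say the left, is updated infinitely often. Its three points increase to a common limit $\ell\le0$. All released points but at most one are test points, so $\tilde x_n\to\ell$ along a subsequence. We restrict to this subsequence.

By (3.1), $0<\sigma_n-x^L_{1,n}\le2(\tilde x_n-x^L_{1,n})$, so $\sigma_n\to\ell$. By (3.2), $q^L(\sigma_n)\to f_L(\ell)$. As $q^L(\sigma_n)<0$, we get $\ell=0$ and $q^L(\sigma_n)\to0$.

Suppose that the right triple is eventually constant. Since $\omega\ge\mu x^R_3$, equation (3.2) gives
$$\limsup q^R(\sigma_n)\le-\beta\mu\,x^R_1x^R_2x^R_3<0.$$
For large $n$ we therefore have $q^L>q^R$ near $\sigma_n$. So $\sigma_n$ is an interior local minimiser of $q^L$. But
$$(q^L)'(\sigma_n)=f[x^L_{1,n},x^L_{2,n}]+O(\sigma_n-x^L_{2,n})\le-g+o(1),$$
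a contradiction. The right side is thus also updated infinitely often, and its points tend to $0$ by the first argument. ∎

**Remark 3.4.** The constant $M/6$ cannot be lowered. Take $f=\max(-x,\,x+Mx^3/6)$, $h=h_1$ and $\alpha<M/6$. Fix a small right triple and let the other four points tend to $0$. Then $q^L(x^L_1)\to0$, while $q^R(x^L_1)\to(M/6-\alpha)x^R_1x^R_2x^R_3>0$. Since $q^R$ is increasing on the bracket, $\sigma=x^L_1$, and the method proposes a point it already has.

We next locate the test point. We abbreviate $N^k(0)=x^k_1x^k_2$ to $N^k$.

**Lemma 3.5.** *There is $C\ge1$ such that the following hold in an admissible run once $\operatorname{diam}\mathcal X$ is small. Both $C$ and the threshold depend only on $f,\mu,\bar\omega$.*

1. $|\tilde x|\le C\omega\max(N^L,N^R)$.
2. *If $N^R\ge CN^L$, then $\tilde x\ge\omega N^R/C$. If $N^L\ge CN^R$, then $\tilde x\le-\omega N^L/C$.*

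*Proof.* On the bracket, $(q^L)'\le-g+O(\operatorname{diam}\mathcal X)<0$, and similarly $(q^R)'>0$. So $q^L(\sigma)=q^R(\sigma)$.

Write $f_R(\sigma)-f_L(\sigma)=E\sigma$ with $E\in[2g,2G]$, and put $\beta_k=\beta_k(\sigma)$. By (3.2),
$$E\sigma=\omega\big(\beta_RN^R(\sigma)-\beta_LN^L(\sigma)\big).$$
Collecting the multiples of $\sigma$ gives
$$\sigma=\frac{\omega(\beta_RN^R-\beta_LN^L)}{E+\omega\beta_R(x^R_1+x^R_2-\sigma)+\omega\beta_L(\sigma-x^L_1-x^L_2)}.\tag{3.3}$$
The denominator is bounded and is at least $2g$. If $N^R\ge4N^L/\beta$, the numerator is at least $\omega\beta N^R/2$. By symmetry, both claims hold for $\sigma$.

Finally, $d^2\le\min(N^L(\sigma),N^R(\sigma))\le\max(N^L,N^R)$, because $N^L(x)$ increases and $N^R(x)$ decreases on $[x_1^L,x_1^R]$. Hence
$$|\tilde x-\sigma|\le\omega\max(N^L,N^R)\operatorname{diam}\mathcal X,$$
and the claims pass to $\tilde x$. ∎

**Remark 3.6.** We use (3.3) in place of the bound on $|\sigma|$ in [5, Section 3]. That bound omits the contribution of $\omega$, as the case $f(x)=|x|$ shows.

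It is convenient to take logarithms. Put $\kappa=GC^2\bar\omega/g^2$, and define the *depth* of a point and the *sum* of a side by
$$\tau(x)=-\log(\kappa f(x)),\qquad S_k=\tau(x^k_1)+\tau(x^k_2).$$
Then $\tau(x)=\log(1/|x|)+O(1)$. We set $\tau(0)=\infty$ and count $0$ as a point on the left. Fix $\lambda=1.0001$.

**Corollary 3.7.** *In an admissible run, once $\operatorname{diam}\mathcal X$ is small, a test point on side $k$ satisfies*
$$\tau(\tilde x)\ge S_k\qquad\text{and}\qquad S_k\le\lambda\min(S_L,S_R).$$

*Proof.* Suppose $k=L$. Lemma 3.5(2) gives $N^R<CN^L$. So $S_L\le S_R+O(1)$, which is at most $\lambda S_R$ for small brackets. Lemma 3.5(1) gives $|\tilde x|\le C^2\bar\omega N^L$. Hence $f(\tilde x)\le\kappa f(x^L_1)f(x^L_2)$, which says that $\tau(\tilde x)\ge S_L$. The case $k=R$ is the same. ∎

## 4 Worst-Case Order of the SUPM

### 4.1 Theoretical Convergence of the SUPM

When $N^L$ and $N^R$ are comparable, the numerator of (3.3) can cancel. The test point may then fall on either side and be arbitrarily deep. The following definition allows all such behaviour.

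**Definition 4.1.** A *position* consists of a left pair, a right pair and a *held* number, all in $(0,\infty]$. Each pair $(p,q)$ has $p\le q$. The held number is at least as large as the other four, and is labelled with a side.

In a *move*, we choose a side whose sum $p+q$ is at most $\lambda$ times that of the other side. We create a number $t\ge p+q$, labelled with the chosen side. Of $t$ and the held number, the larger is held and the smaller is released, with ties broken arbitrarily. Releasing a number $r$ changes the pair on the side of its label from $(p,q)$ to $(q,r)$. A *play* is a sequence of moves.

By Theorem 3.3 and Corollary 3.7, the depths of the five inner points of an admissible run eventually form a play. We can now state the first main result.

**Theorem 4.2.** *Every admissible run of the SUPM has R-order at least*
$$\rho_*=34^{1/22}=1.17385\ldots$$

### 4.2 Proof of Theorem 4.2

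We construct a quantity that grows by the factor $\theta=\rho_*^2=34^{1/11}$ per move. Rounded to four decimals,
$$\theta=1.3779,\quad\theta^2=1.8987,\quad\theta^3=2.6162,\quad\theta^4=3.6050,\quad\theta^5=4.9674,\quad\theta^6=6.8447.$$
Define
$$\Psi(p,q)=\min\left\{\frac{p+q}{\theta^2},\ \frac{2p+3q}{\theta^5},\ \frac{5p+8q}{\theta^8},\ \frac{13p+21q}{34}\right\}.$$
This function is increasing, homogeneous and concave. Such functions are used, under the name antinorms, to bound matrix products from below [6].

**Lemma 4.3.** *Let $0<p\le q$ and $S=p+q$. Then:*

- **(a)** $S/2\le\Psi(p,q)\le\min\{S/\theta^2,\ (p+2q)/3\}$;
- **(b)** $\Psi(q,S)\ge3\theta^{-2}\Psi(p,q)\ge\theta\,\Psi(p,q)$;
- **(c)** $\Psi(S,S)\ge\theta^2\Psi(p,q)$ *and* $\Psi(S,S+q)\ge\theta^3\Psi(p,q)$;
- **(d)** $\Psi(3,4)>3.61$ *and* $\Psi(4,5)>4.61$.

The proof is in Appendix A.

The product of the values of $\Psi$ on the two sides can grow too slowly when one side is chosen four or more times in a row. This is possible only when the other side is well ahead, so we cap the credit given for a lead. For pairs $v,w$, write $|v|=v_1+v_2$ and put
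$$\Pi(v,w)=\min\left\{\Psi(v)\Psi(w),\ \tfrac\lambda2|v|^2\right\}.$$
Inequalities between pairs are understood entrywise.

**Lemma 4.4.** *Call the sides $A$ and $B$. Let $v=(p,q)$ and $w=(p',q')$ be pairs with $S=p+q\le2\lambda p'$. Suppose that the pair of $A$ is at least $v$, the pair of $B$ is at least $w$, and the held number has label $A$ and is at least $S$.*

*Make $k\ge0$ moves, none of which changes the held label, with all numbers finite. After them, let $y$ be the pair of $B$. Let $x$ consist of the larger entry of the pair of $A$, followed by the held number. Then*
$$\Pi(y,x)\ge\theta^{k+1}\,\Pi(v,w).$$

*Proof.* Suppose that $j$ of the moves choose $A$ and $i$ choose $B$. A move on $B$ releases the number it creates, since the held label does not change. By Lemma 4.3(b),
$$\Psi(y)\ge(3\theta^{-2})^i\Psi(w)\ge\theta^i\Psi(w).\tag{4.1}$$

Define the non-decreasing sequence
$$z_{-1}=p,\quad z_0=q,\quad z_1=S,\qquad z_l=z_{l-2}+z_{l-3}\quad(l\ge2).$$
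After $l$ moves on $A$, its pair is at least $(z_{l-1},z_l)$ and the held number is at least $z_{l+1}$. This follows by induction, since the next number created on $A$ is at least $z_{l+2}\ge z_{l+1}$. Therefore
$$x\ge(z_j,z_{j+1}),\qquad\text{and}\qquad\lambda|y|\ge z_{j+1}\ \text{ if }j\ge1.\tag{4.2}$$
The second inequality holds because the sum of $A$ was at least $z_{j-2}+z_{j-1}$ when $A$ was last chosen, and sums never decrease.

*Case $j\le2$.* The pair $(z_j,z_{j+1})$ is $(q,S)$, $(S,S)$ or $(S,S+q)$. So $\Psi(x)\ge\theta^{j+1}\Psi(v)$ by Lemma 4.3(b,c). If $j\le1$, Lemma 4.3(a) gives
$$\tfrac\lambda2|y|^2\ge2\lambda y_1y_2\ge S\,\Psi(y)\ge\theta^2\Psi(v)\Psi(y).$$
If $j=2$, then (4.2) and Lemma 4.3(a) give
$$\tfrac\lambda2|y|^2\ge\tfrac12(p+2q)\,\theta^2\Psi(y)\ge\tfrac32\theta^2\Psi(v)\Psi(y)\ge\theta^3\Psi(v)\Psi(y).$$
In each case $\Pi(y,x)\ge\theta^{j+1}\Psi(v)\Psi(y)$, and (4.1) gives the claim.

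*Case $j\ge3$.* Let $Z_l$ be the value of $z_l$ for $p=q=1$, so that $Z_0,Z_1,\ldots$ are $1,2,2,3,4,5,7,9,\ldots$. Checking three consecutive indices and applying the recurrence gives
$$z_l\ge\tfrac12SZ_l\quad(l\ge0),\qquad Z_{l+2}\ge\tfrac53Z_l\quad(l\ge3).$$
Put $\psi_j=\min\{\Psi(Z_j,Z_{j+1}),\ \tfrac12\theta^2Z_{j+1}\}$. Then
$$\psi_3>3.61,\qquad\psi_4>4.61,\qquad\psi_{j+2}\ge\tfrac53\psi_j.$$
By (4.2) and $|y|\ge\theta^2\Psi(y)$,
$$\Pi(y,x)\ge\tfrac12S\,\psi_j\,\Psi(y).\tag{4.3}$$
Write $j=j_0+2l$ with $j_0\in\{3,4\}$.

Suppose first that $i\le l$. We have $\Psi(y)\ge|y|/2\ge SZ_{j+1}/(4\lambda)$ and $\Pi(v,w)\le\lambda S^2/2$. So (4.3) gives
$$\frac{\Pi(y,x)}{\Pi(v,w)}\ge\frac{Z_{j+1}\psi_j}{4\lambda^2}\ge\Big(\frac{25}9\Big)^l\,\frac{Z_{j_0+1}\psi_{j_0}}{4\lambda^2}\ge\theta^{3l+j_0+1}\ge\theta^{i+j+1}.$$
Here we used $25/9>\theta^3$, $\ 3.61/\lambda^2>\theta^4$ and $5\cdot4.61/(4\lambda^2)>\theta^5$.

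Suppose instead that $i\ge l+1$. We use (4.1), $S\ge\theta^2\Psi(v)$ and $\Pi(v,w)\le\Psi(v)\Psi(w)$. Then (4.3) gives
$$\frac{\Pi(y,x)}{\Pi(v,w)}\ge\Big(\frac3{\theta^2}\Big)^i\frac{\theta^2\psi_j}2\ge\theta^{i-l-1}\Big(\frac5{\theta^2}\Big)^l\,\frac32\psi_{j_0}\ge\theta^{i+2l+j_0+1}=\theta^{i+j+1}.$$
Here we used $5>\theta^5$, $\ \tfrac32\cdot3.61>\theta^5$ and $\tfrac32\cdot4.61>\theta^6$. ∎

**Lemma 4.5.** *If all initial numbers of a play are at least $s>0$, then both sums are at least $s\rho_*^n/4$ after $n$ moves.*

*Proof.* Let $\Lambda\ge2s$ be the smaller sum after $n$ moves. We may assume that it is finite. Replace every number $t$ by $\min(t,2\Lambda)$. In each of the $n$ moves the chosen sum is at most $\lambda\Lambda<2\Lambda$, so it is unchanged. The other sum, and the number created, are each unchanged or at least $2\Lambda$. Hence the moves remain legal, with the same releases.

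The moves that change the held label cut the remaining moves into stretches, some of which may be empty. Apply Lemma 4.4 to the first stretch with $v=w=(s/2,s/2)$, for which $\Pi(v,w)=s^2/4$.

Suppose that a stretch ends with pairs $x,y$ and is followed by a change of label. That move chooses $B$, so $|y|$ is at most $\lambda$ times the sum of $A$. Thus $|y|\le2\lambda x_1$. After the move, the pairs of $A$ and $B$ are $x$ and $y$, and the held number has label $B$ and is at least $|y|$. Lemma 4.4 therefore applies to the next stretch, with the sides exchanged and $(v,w)=(y,x)$.

The exponents $k+1$ of all the stretches add up to $n+1$. All numbers are at most $2\Lambda$, so the final value of $\Pi$ is at most $4\Lambda^2$. Hence $4\Lambda^2\ge\theta^{n+1}s^2/4$. ∎

*Proof of Theorem 4.2.* From some step onwards the depths form a play. We have $\tau(x^k_1)\ge S_k/2$ and
$$\log(1/b(\mathcal X))=\min_k\tau(x^k_1)+O(1).$$
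Lemma 4.5 now gives the result. ∎

## 5 The Orders Attained by the SUPM

### 5.1 Dependence on the Starting Bracket

Let $F_1=F_2=1,F_3=2,\ldots$ be the Fibonacci numbers, and let $\varphi=(1+\sqrt5)/2$. For $j\ge0$ put
$$\rho_j=F_{2j+3}^{1/(6j+4)}.$$

| $j$ | 0 | 1 | 2 | 3 | 4 | limit |
|---|---|---|---|---|---|---|
| $\rho_j$ | $2^{1/4}$ | $5^{1/10}$ | $13^{1/16}$ | $34^{1/22}$ | $89^{1/28}$ | $\varphi^{1/3}$ |
| value | 1.189207 | 1.174619 | 1.173874 | 1.173850 | 1.173873 | 1.173985 |

No $\rho_j$ equals the limit, since positive integer powers of $\varphi$ are irrational. So the sequence takes infinitely many values.

We call $\rho$ a *stable order* if every neighbourhood of $x^*$ contains a non-empty open set of starting brackets whose runs have exact order $\rho$. To describe typical starts, we use the brackets
$$\mathcal X(\varepsilon)=(-\varepsilon^{l_3},-\varepsilon^{l_2},-\varepsilon^{l_1},\pm\varepsilon^m,\varepsilon^{r_1},\varepsilon^{r_2},\varepsilon^{r_3}),$$
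where $0<l_3<l_2<l_1<m$ and $0<r_3<r_2<r_1<m$. The next two theorems hold for every $f$ satisfying Assumption 2.1, including $f(x)=|x|$.

**Theorem 5.1.** *Let $h=h_0$ and $\alpha>0$.*

1. *Every $\rho_j$ is a stable order. On the corresponding open sets, the sides of the test points repeat the pattern $(LLLRRR)^jLLRR$.*
2. *For either sign and Lebesgue-almost every vector of exponents, there is a $j$ such that the run from $\mathcal X(\varepsilon)$ has exact order $\rho_j$ for all small $\varepsilon$.*

*In particular, the constant $\rho_*=\rho_3$ in Theorem 4.2 is sharp.*

**Theorem 5.2.** *Let $h=h_1$ and $\alpha>M/6$. Then $(1+\sqrt2)^{1/4}=1.2465\ldots$ is a stable order, with pattern $LLRR$. There is a second stable order in $(1.2456,\,1.2460)$, with a pattern of period $24$.*

### 5.2 The Ideal Iteration

Fix $\gamma\in\{0,1\}$. The *ideal iteration* is the recursion that the depths would obey for $h=h_\gamma$ if lower order terms were absent.

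Its state consists of positive triples $l_3\le l_2\le l_1$ and $r_3\le r_2\le r_1$, and a labelled held number $m\ge\max(l_1,r_1)$. A step creates
$$t=\min(l_1+l_2,\ r_1+r_2)+\gamma\min(l_3,r_3),\tag{5.1}$$
labelled with the side of the smaller sum. The larger of $t$ and $m$ is held. The other enters the triple on its own side, whose least entry is dropped. An ideal orbit gives a play, and the numbers it creates are non-decreasing.

The *comparisons* in a step are that of the two sums and, if their labels differ, that of $t$ with $m$.

**Definition 5.3.** An ideal orbit is *regular with rate* $\rho>1$ if both of the following hold.

- All its entries at step $n$ lie between two fixed positive multiples of $\rho^n$.
- There is $\eta>0$ such that the two numbers in every comparison differ by a factor of at least $1+\eta$.

**Lemma 5.4.** *Let $h=h_\gamma$, with $\alpha$ as in the corresponding theorem. Let $(\mathbf t_n)$ be a regular ideal orbit with rate $\rho$. There is $\delta>0$ with the following property for all large $\Lambda$.*

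*Suppose that the depths of $\mathcal X_0$ are within a factor $e^\delta$ of the entries of $\Lambda\mathbf t_0$, and that $x^M$ is on the labelled side. Then the run has the same pattern of sides as the orbit, and the depths of $\mathcal X_n$ are within a factor $e^{2\delta}$ of $\Lambda\mathbf t_n$ for all $n$. Consequently $\rho$ is a stable order.*

*Proof.* Choose $\delta$ with $e^{5\delta}\le1+\eta$. Suppose that at step $n$ the labels agree and the depths are within a factor $e^{\delta_n}$ of $\Lambda\mathbf t_n$, where $\delta_n\le2\delta$. The constants below do not depend on $n$ or $\Lambda$.

For large $\Lambda$ the bracket is small, and the inequalities of Definition 3.1 hold. The true sums are ordered as the ideal ones are, and differ by a factor of at least $e^\delta$. Their difference is therefore at least a constant multiple of $\Lambda$. By both parts of Lemma 3.5, $\tilde x$ is on the side of the smaller sum, and
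$$\tau(\tilde x)=\min(S_L,S_R)+\log(1/h)+O(1).$$
Now $\log(1/h_1)=\min_k\tau(x^k_3)+O(1)$, while $\log(1/h_0)=O(\log(\Lambda\rho^n))$. Comparing with (5.1), we find that $\tau(\tilde x)$ is within a factor $e^{\delta_{n+1}}$ of $\Lambda t$, where
$$\delta_{n+1}=\delta_n+C'(\Lambda\rho^n)^{-1/2}.$$
Starting from $\delta_0=\delta$, this recursion stays below $2\delta$ if $\Lambda$ is large.

If $t$ and $m$ have different labels, the true comparison has the same outcome as the ideal one. If they have the same label, the outcome does not matter, because taking a minimum or maximum preserves bounds on relative errors. This completes the induction.

The run therefore has exact order $\rho$. Near $\Lambda\mathbf t_0$, the vectors with strictly ordered triples and a strictly larger held number form a non-empty open set. Since $\tau$ is continuous and strictly monotone on each side of $0$, they give an open set of extended brackets. This set shrinks to $0$ as $\Lambda\to\infty$. ∎

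In these runs $|x^M_n-x^*|$ has exact order $\rho$ as well. The different orders are thus not an effect of measuring the error by $b(\mathcal X_n)$.

The ideal iteration proceeds in blocks of two or three steps on one side.

**Lemma 5.5.** *Suppose that side $A$ has the strictly smaller sum, and that its triple is $a_1\ge a_2\ge a_3$. Suppose that the held number $b_1$ has the other label $B$, whose triple is $b_2\ge b_3\ge b_4$. Put*
$$\begin{aligned}u&=a_1+a_2+\gamma\min(a_3,b_4),&v&=a_1+a_2+\gamma\min(a_3,b_3),\\ w&=u+a_1+\gamma\min(a_2,b_3),&\Delta&=u+a_1-b_1-b_2,\end{aligned}$$
*and assume that $u>b_1$.*

*If $\Delta>0$, the next two steps create $u,v$ on side $A$ (a **double**). If $\Delta<0$, the next three create $u,v,w$ on side $A$ (a **triple block**). In both cases all comparisons in the block are strict, and afterwards the hypotheses hold with $A$ and $B$ exchanged.*

*Proof.* The first step creates $u$ and releases $b_1$. The sum of $A$ is unchanged, so the second step creates $v$ and releases $u$. The sum of $A$ minus that of $B$ is now $\Delta$. If $\Delta<0$, a third step creates $w$ and releases $v$, after which the sum of $A$ is $u+v>b_1+b_2$.

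In either case $B$ now has the strictly smaller sum, $b_1+b_2$. This exceeds the smaller sum of the previous step. So the next number created exceeds the held one. ∎

### 5.3 Proof of Theorem 5.1

Take $\gamma=0$. At the start of a block write $(p,q)=(a_2,a_1)$ and $(p',q')=(b_2,b_1)$. The hypotheses of Lemma 5.5 give
$$q'<p+q<2p'.\tag{5.2}$$
The block replaces the two largest numbers of $A$ by
$$\begin{aligned}D(p,q)&=(p+q,\ p+q)&&\text{if }p+2q>p'+q',\\ T(p,q)&=(p+q,\ p+2q)&&\text{if }p+2q<p'+q'.\end{aligned}$$
We also write $D$ and $T$ for the two kinds of block, and list blocks in order of time.

*Step 1: the blocks $TD$ are followed by $D$.* They leave the pairs $(S,S+q)$ and $(S',S')$, where $S=p+q$ and $S'=p'+q'$. Applying (5.2) at the start of the second block gives $S'<2S$. The next block thus has $\Delta=3S+2q-2S'>2q-S\ge0$.

*Step 2: the motion after $DD$.* After two doubles the pairs are $(x,x)$ and $(y,y)$, with ratio $r=y/x\in(1,2)$ by (5.2). Assume that $r\notin\mathbb Q(\sqrt5)$. Put
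$$U_k=\frac{F_{2k+4}}{F_{2k+3}},\qquad V_k=\frac{F_{2k+5}}{F_{2k+4}}\qquad(k\ge0).$$
The numbers $U_k=\frac32,\frac85,\frac{21}{13},\ldots$ increase to $\varphi$, and $V_k=\frac53,\frac{13}8,\ldots$ decrease to $\varphi$.

We have $T^k(1,1)=(F_{2k+1},F_{2k+2})$. So after the blocks $T^{2k}$, the next block is $T$ exactly when $r>U_k$. If it is, the one after it is $T$ exactly when $r<V_k$. Put $J_0=(\frac43,\frac32)$ and $J_j=(U_{j-1},U_j)$ for $j\ge1$. There are three cases.

- **$r<\frac32$.** The next block is $D$, and the ratio becomes $2/r$. In particular, if $r\in J_0$, the blocks are $DD$ and both pairs are doubled in four steps.
- **$r\in J_j$ with $j\ge1$.** By Step 1 the blocks are $T^{2j}DD$. They take $6j+4$ steps and multiply both pairs by $F_{2j+3}$. The ratio is again $r$.
- **$r>\varphi$.** Let $k$ be least with $r>V_k$. The blocks are $T^{2k+1}DD$, and the new ratio is $r'=F_{2k+5}/(F_{2k+3}\,r)$. Since $V_k<r<2$, we have $\frac54<r'<U_k$. If $r'<\frac43$, one more double gives a ratio in $(\frac32,\frac85)$.

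A ratio below $\frac43$ becomes a ratio above $\frac32$. Hence the ratio always reaches some $J_j$. From then on the orbit is periodic up to scale, with strict comparisons, and so it is regular with rate $\rho_j$.

*Step 3: proof of (1).* Choose $r\in J_j\setminus\mathbb Q(\sqrt5)$. Start with the left triple $(1,1,1)$, the right triple $(r,r,r)$, and $r$ held with label $R$. Lemma 5.5 applies, and by Step 2 the orbit is regular with rate $\rho_j$ and the stated pattern. Now apply Lemma 5.4.

*Step 4: proof of (2).* Almost every vector of exponents is linearly independent over $\mathbb Q(\sqrt5)$. Take such a vector as the initial state, with the sign giving the label. Each number in the orbit is a non-zero integer combination of the initial numbers with the same label. So all comparisons are strict, and the ratio of a left number to a right number is never in $\mathbb Q(\sqrt5)$.

By Lemma 4.5 both sums tend to infinity. Hence both sides are chosen infinitely often, and eventually each new number is held. At a subsequent change of side, Lemma 5.5 applies.

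Suppose that all blocks from some point on are $T$, starting from pairs $(p,q)$ and $(p',q')$. The vectors $\varphi^{-2k}T^k(p,q)$ converge to $(p+\varphi q)(1,\varphi)/(1+\varphi^2)$. Passing to the limit in the condition $\Delta<0$ on each side gives
$$\varphi(p+\varphi q)\le p'+\varphi q'\le\varphi(p+\varphi q).$$
This contradicts linear independence.

So $D$ occurs infinitely often, and $DD$ occurs by Step 1. By Step 2 the orbit is regular with some rate $\rho_j$. The depths of $\mathcal X(\varepsilon)$ are the exponents times $\log(1/\varepsilon)$, up to $O(1)$. Lemma 5.4 with $\Lambda=\log(1/\varepsilon)$ completes the proof. ∎

The same orders arise in a simpler method, which intersects two secant lines and needs only the five inner points.

**Corollary 5.6.** *Suppose that $f_L''>0$ and $f_R''>0$ on $I$. Replace $q^k$ by the secant line through $x^k_1$ and $x^k_2$. Then every run has R-order at least $34^{1/22}$, and both conclusions of Theorem 5.1 hold.*

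*Proof.* Now $f_k(x)-q^k(x)=f_k[x^k_1,x^k_2,x]N^k(x)$. So (3.2) holds with some $\beta>0$ and a constant $\omega>0$, which we also use in (3.1). Apart from (3.2), the proofs used only that $q^k$ interpolates $f$ at $x^k_1,x^k_2$, that $(q^k)''$ and $\omega$ are bounded, and that $\omega$ is bounded below while one triple is constant. For $\gamma=0$, Lemma 5.4 also used $\log(1/\omega)=O(\log(\Lambda\rho^n))$. All of these hold here. ∎

### 5.4 Proof of Theorem 5.2

Take $\gamma=1$. We consider states at the start of a block on the left with
$$(a_1,a_2,a_3)=(x,x,c),\qquad(b_1,b_2,b_3)=(y,y,d),\qquad c\le b_4\le d.\tag{5.3}$$

For the first orbit, let $r=(1+\sqrt2)^{1/2}$, and take $(c,d,x,y)=(r^{-2},r^{-1},1,r)$ and $b_4=d$. Then $2<r+r^{-1}$ and $u=v=2+r^{-2}=r^2>r$, so Lemma 5.5 applies. Since $\Delta=(r-1)^2>0$, the block is a double. The new state is the mirror image of the old one, multiplied by $r$. The orbit is therefore regular with rate $r^{1/2}=(1+\sqrt2)^{1/4}$.

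The second orbit comes from the following lemma, which is proved in Appendix B.

**Lemma 5.7.** *Let $K$ be the cone of positive vectors $(c,d,x,y)$ with*
$$0.41\le c/x\le0.42,\qquad0.74\le d/x\le0.75,\qquad1.75\le y/x\le1.77.$$
*From a state (5.3) with vector in $K$, the next ten blocks have lengths $3,3,2,2,3,3,2,2,2,2$, and all comparisons are strict. The resulting state has the form (5.3), with a vector $(c',d',x',y')\in K$. This vector is obtained by applying a fixed positive matrix, and $194.84\le x'/x\le196.05$.*

The states in the lemma with $x=1$ form a compact set, so the comparisons have a uniform margin. By the Perron–Frobenius theorem, the orbit is regular with rate $\nu^{1/24}$, where $\nu\in[194.84,196.05]$ is the Perron root of the matrix. This rate lies in $(1.2456,1.2460)$. Applying Lemma 5.4 to both orbits proves the theorem. ∎

## 6 Conclusion

At a kink with non-zero slopes, an admissible run of the SUPM needs no fall-back step. Both ends of the bracket converge, with R-order at least $34^{1/22}$. The order depends on the starting bracket, however close to the solution that bracket is. With the logarithmic scaling it takes infinitely many values on open sets, and the least of them equals the general lower bound.

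We have not determined the worst-case order for the particular scaling $h_1$. Our results place it between $34^{1/22}$ and $1.2460$. They also do not cover minimisers at which a one-sided slope vanishes, or the effect of rounding errors.

## Appendix A. Proof of Lemma 4.3

The four linear forms defining $\Psi$ take the following values, rounded to four decimals.

| $(p,q)$ | first | second | third | fourth |
|---|---|---|---|---|
| $(1,1)$ | 1.0534 | 1.0066 | 1.0003 | 1 |
| $(1,2)$ | 1.5800 | 1.6105 | 1.6159 | 1.6176 |
| $(3,4)$ | 3.6868 | 3.6236 | 3.6166 | 3.6176 |
| $(4,5)$ | 4.7401 | 4.6302 | 4.6169 | 4.6176 |

This proves (d), and shows that $\Psi(1,1)=1$ and $\Psi(1,2)=3\theta^{-2}$.

(a) Each form weights $q$ at least as heavily as $p$, so $\Psi(p,q)\ge\Psi(S/2,S/2)=S/2$. The upper bounds come from the first and fourth forms, using $21/34<2/3$.

(b) We have $(q,S)=p(1,2)+(q-p)(1,1)$, and a minimum of linear forms is superadditive. Since $63<34\theta^2$,
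$$\Psi(q,S)\ge\frac{3p}{\theta^2}+(q-p)\ge\frac3{\theta^2}\Big(p+\frac{21}{34}(q-p)\Big)\ge\frac3{\theta^2}\Psi(p,q).$$
The remaining inequality follows from $\theta^3<3$.

(c) First, $\Psi(S,S)=S\ge\theta^2\Psi(p,q)$. Next, each of the first three forms at $(S,S+q)$ equals $\theta^3$ times the following form at $(p,q)$. The fourth satisfies
$$\frac{34p+55q}{34}=\frac{89p+55(q-p)}{34}\ge\theta^3\,\frac{34p+21(q-p)}{34}\ge\theta^3\Psi(p,q),$$
because $89/34$ and $55/21$ both exceed $\theta^3$. ∎

## Appendix B. Proof of Lemma 5.7

On $K$ we have $2x<y+d$ and $2x+c>y$, so Lemma 5.5 applies. We also have $c\le b_4\le d<x<y$, and later numbers are created in non-decreasing order. Each minimum in Lemma 5.5 is therefore attained by the earlier number.

The table lists coefficients of $(c,d,x,y)$. Its last column bounds $\Delta$ on $K$ when $x=1$.

| block | $u$ | $v$ | $w$ | $\Delta$ | bound |
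|---|---|---|---|---|---|
| 1 | (1,0,2,0) | $u$ | (1,1,3,0) | (1,0,3,−2) | ≤ −0.08 |
| 2 | (0,1,0,2) | $u$ | (0,1,0,4) | (−2,0,−5,3) | ≤ −0.51 |
| 3 | (2,1,5,1) | (3,1,7,0) | | (3,0,8,−5) | ≥ 0.38 |
| 4 | (1,2,2,6) | (1,3,3,6) | | (−4,1,−10,9) | ≥ 4.81 |
| 5 | (6,3,15,1) | $u$ | (9,5,22,5) | (7,−1,17,−11) | ≤ −0.05 |
| 6 | (2,6,5,16) | $u$ | (4,11,10,28) | (−12,1,−29,16) | ≤ −4.85 |
| 7 | (16,11,40,12) | (21,11,52,7) | | (19,−1,47,−27) | ≥ 6.25 |
| 8 | (12,20,30,45) | (15,22,37,49) | | (−21,9,−52,54) | ≥ 40.34 |
| 9 | (46,27,114,24) | $u$ | | (40,−4,99,−63) | ≥ 0.89 |
| 10 | (31,53,77,122) | $u$ | | (−46,21,−114,123) | ≥ 97.47 |

The signs give the stated block lengths. Using subscripts for blocks, the final state has the form (5.3) with $(c',d',x',y')=(v_7,v_8,u_9,u_{10})$ and $b_4=u_8\in[v_7,v_8]$. Thus
$$\begin{pmatrix}c'\\d'\\x'\\y'\end{pmatrix}=\begin{pmatrix}21&11&52&7\\15&22&37&49\\46&27&114&24\\31&53&77&122\end{pmatrix}\begin{pmatrix}c\\d\\x\\y\end{pmatrix}.$$
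For $x=1$ the third row gives $194.84\le x'\le196.05$. Moreover,
$$\begin{aligned}
c'-0.41x'&=2.14c-0.07d+5.26-2.84y,\\
0.42x'-c'&=-1.68c+0.34d-4.12+3.08y,\\
d'-0.74x'&=-19.04c+2.02d-47.36+31.24y,\\
0.75x'-d'&=19.5c-1.75d+48.5-31y,\\
y'-1.75x'&=-49.5c+5.75d-122.5+80y,\\
1.77x'-y'&=50.42c-5.21d+124.78-79.52y.
\end{aligned}$$
Substituting the least favourable endpoints for $c,d,y$ shows that each expression exceeds $0.3$. Hence the new vector lies in $K$. ∎
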